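# Exact Size and Optimal Power in Verifying Weak Stochastic Transitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tests whose rejection certifies weak stochastic transitivity (WST). Toyoda (2026) found the limiting size of the likelihood-ratio test when all pairs of $m$ items are compared $n$ times. We determine its size exactly in finite samples, for any comparison graph and unequal numbers of comparisons. The associated chi-bar-square law is governed by the longest chordless cycle of the graph. We then construct a monotone finite-sample test that is uniformly more powerful. For complete designs we derive the limiting minimax power, with no restriction on how fast $m$ diverges. When $\log m=o(n^{2/3})$, the detection boundary is $\sqrt{\log m/n}+z_\alpha/(2\sqrt n)$. The new test attains this boundary, and the likelihood-ratio test does not.

**Keywords.** Pairwise comparisons, Weak stochastic transitivity, Least-favorable configuration, Minimax power.

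## 1 Introduction

Pairwise comparisons are usually summarized by a ranking. Such a summary presupposes that the relation "wins at least half of the time" is transitive, a property called weak stochastic transitivity (WST; Tversky, 1969). Most available tests take a form of transitivity as the null hypothesis, from Iverson and Falmagne (1985) to Singh and Davidov (2026). They can refute transitivity but cannot certify it.

Two papers address certification. Haddenhorst et al. (2021) gave a sequential procedure for winning probabilities that are separated from $1/2$. Toyoda (2026) removed this restriction by using the likelihood-ratio test (LRT). The main result of that paper, its Theorem 2, concerns $m$ items with $n$ comparisons for every pair. It shows that the size at critical value $c$ tends to

$$\tfrac12\mathbb P(\chi_1^2>c)+\tfrac14\mathbb P(\chi_2^2>c)\tag{1.1}$$

as $n\to\infty$. The paper also proves consistency at separation $\Delta$ when $n\Delta^2/\log m\to\infty$. It leaves open whether this condition is necessary, and how to treat unbalanced or sparse designs.

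For a single cycle of items, the problem is one of sign agreement. With independent Gaussian observations, Gail and Simon (1985) found the least-favorable configuration and the chi-bar-square law of the LRT; see also Piantadosi and Gail (1993) and Silvapulle (2001). Kim (2026) gives asymptotically valid least-favorable and two-step tests for a fixed number of correlated estimators. These results do not give finite-sample sizes for binomial data, nor do they treat many overlapping cycles. Berger (1989) improved on LRTs for sign hypotheses by non-monotone tests, which Perlman and Wu (1999) criticized. Our improvement is monotone in the sense of Miller et al. (2024).

Our contributions are as follows. Theorem 1 reduces the size of any monotone test to winning probabilities in $\{0,1/2,1\}$. Theorem 2, the main result, replaces the limit (1.1) by a finite-sample identity for arbitrary designs. Theorem 3 gives a valid test that dominates the LRT. Theorem 4 determines the limiting minimax power for complete designs, and Theorem 5 gives the minimax separation rate on every graph.

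Section 2 defines the tests, and Section 3 states the results. Section 4 gives numerical examples, and Section 5 concludes. The proofs are in the appendices.

## 2 Problem Statement

### 2.1 Model

Let $G=([m],E)$ be a graph containing a cycle. Each pair $e=\{i,j\}\in E$ is compared $n_e\ge1$ times, and $i$ wins with probability $p_{ij}=1-p_{ji}$. All comparisons are independent. Let $\hat p_{ij}$ be the observed winning proportion, and put

$$Y_{ij}=n_e(2\hat p_{ij}-1)=-Y_{ji},\qquad W_{ij}=Y_{ij}/\sqrt{n_e},\qquad n_*=\min_e n_e .$$

The design is a *round robin* if $G$ is complete and every $n_e$ equals $n$. This is the setting of Toyoda (2026).

**Definition 1.** A complete array $(p_{ij})$ satisfies WST if the relation $p_{ij}\ge1/2$ is transitive. The null set $\mathcal H_0$ consists of those $p\in[0,1]^E$ that have no extension to a complete array satisfying WST.

For complete $G$, the null hypothesis says that WST fails. For incomplete $G$, rejection certifies that the probabilities of the compared pairs are compatible with WST.

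An *arc* is an edge with a direction. A *cycle* $C$ has at least three edges and a direction of travel, and $\bar C$ is its reversal. Let $L$ be the largest length of a chordless cycle of $G$. We write $\Phi$ for the standard normal distribution function, $\bar\Phi=1-\Phi$, and $z_\alpha=\bar\Phi^{-1}(\alpha)$.

### 2.2 Likelihood-ratio test

With $\mathrm{KL}$ denoting the Bernoulli divergence, define

$$D_{ij}=2n_{ij}\,\mathrm{KL}(\hat p_{ij}\,\|\,1/2)\,\mathbf 1\{Y_{ij}>0\},\qquad Q_C=\sum_{(i,j)\in C}D_{ji},\qquad T_C=\min(Q_C,Q_{\bar C}).$$

By Lemma 1, the closure of $\mathcal H_0$ is the union of the boxes $B_C=\{p:p_{ij}\ge1/2\text{ for all }(i,j)\in C\}$. Twice the log-likelihood ratio against $B_C$ is $Q_C$. The likelihood-ratio statistic is therefore

$$T=\min_C T_C,$$

where the minimum may be taken over all cycles or over the chordless ones. The LRT rejects when $T>c$.

Let $U_e$, $e\in E$, be independent, with $U_e$ distributed as $D_{ij}$ is when $p_{ij}=1/2$. For a chordless cycle $C$, put

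$$s_C(c)=\max_{e\in C}\mathbb P\Big(\sum_{f\in C\setminus\{e\}}U_f>c\Big),\qquad c_{\alpha,C}=\min\{c\ge0:s_C(c)\le\alpha\}.$$

Let $c_{\alpha,G}$ be the largest of the values $c_{\alpha,C}$.

### 2.3 Anchored test

Fix $\alpha\in(0,1)$. Let $b_e$ be the smallest integer with $\mathbb P_{1/2}(Y_e>b_e)\le\alpha$, and put $\kappa_e=\max(0,-b_e)$. When $\alpha<1/2$, we have $b_e\ge0$ and $\kappa_e=0$. Larger levels are needed only in the proof of Theorem 4.

A *bypass* of the arc $(i,j)$ is a simple path from $i$ to $j$, with at least two edges, on which every arc $f$ has $Y_f\ge\kappa_f$. It is *strict* if all these inequalities are strict. A chordless cycle $C$ is *anchored* if each of $C$ and $\bar C$ contains an arc with a strict bypass that uses no edge of $C$.

**Definition 2.** The anchored test $\phi_\alpha$ rejects if both of the following hold.

- **(A)** Every arc $(i,j)$ that has a bypass satisfies $Y_{ij}>b_{ij}$.
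- **(B)** Every chordless cycle $C$ that is not anchored satisfies $T_C>c_{\alpha,C}$.

The LRT must allow for not knowing which arc of a cycle will supply the evidence against it. For an anchored cycle, comparisons outside the cycle single out such an arc, so one binomial test suffices.

## 3 Theory

### 3.1 Type I error control

Write $y\sqsubseteq y'$ if, for every edge $e$, the margin $y_e$ lies in the closed interval with endpoints $0$ and $y'_e$. A test $\phi$ with values in $[0,1]$ is *monotone* if $y\sqsubseteq y'$ implies $\phi(y)\le\phi(y')$. Each $D_{ij}$ is nondecreasing in this order, so the LRT is monotone.

**Theorem 1.** *For every design and every monotone test $\phi$,*

$$\sup_{p\in\mathcal H_0}\mathbb E_p\phi=\max\big\{\mathbb E_q\phi:\ q\in\overline{\mathcal H_0}\cap\{0,\tfrac12,1\}^E\big\}.$$

The proof is in Appendix A.1. Our main result evaluates this maximum for the LRT. Let $\bar\chi_k^2=\sum_{l=1}^k\max(Z_l,0)^2$ for independent standard normal $Z_l$, so that $\mathbb P(\bar\chi_2^2>c)$ equals (1.1).

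**Theorem 2.** *For every design and every $0\le c<2n_*\log2$,*

$$\sup_{p\in\mathcal H_0}\mathbb P_p(T>c)=\max_{C\text{ chordless}}s_C(c),\tag{3.1}$$

*and*

$$\Big|\sup_{p\in\mathcal H_0}\mathbb P_p(T>c)-\mathbb P(\bar\chi^2_{L-1}>c)\Big|\le(L-1)\sqrt{\frac{2}{\pi n_*}}.\tag{3.2}$$

*The inequality "$\le$" in (3.1) holds for all $c\ge0$. In particular, the LRT with critical value $c_{\alpha,G}$ always has level $\alpha$.*

The proof is in Appendix A.2.

**Remark 1. Round robins.** Each triangle has a direction with at most one negative margin, so $T\le2n\log2$. Hence, for all $n\ge1$, $m\ge3$ and $c\ge0$,

$$\sup_{p\in\mathcal H_0}\mathbb P_p(T>c)=\mathbb P(U_1+U_2>c)\,\mathbf 1\{c<2n\log2\},\tag{3.3}$$

where $U_1,U_2$ are independent copies of $U_e$. The configuration that Toyoda (2026) showed to be asymptotically least favorable is thus least favorable at every sample size. For $c<2n\log 2$, the size is within $1.6/\sqrt n$ of (1.1), which implies Theorem 2 of that paper.

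**Remark 2. Sparse designs.** The limit (1.1) holds for every chordal graph, however unequal the $n_e$, provided $n_*\to\infty$. For a fixed non-chordal graph, the limiting size is strictly larger than (1.1). Removing comparisons can therefore raise the required critical value.

For $\alpha<1/2$, let $c_\alpha$ solve $\mathbb P(\bar\chi_2^2>c_\alpha)=\alpha$. Since $\mathbb P(\bar\chi_1^2>z_\alpha^2)=\alpha$, we have $\sqrt{c_\alpha}>z_\alpha$.

**Theorem 3.**

*(a) For every design and every $\alpha\in(0,1)$, the test $\phi_\alpha$ has level $\alpha$. It is monotone if $\alpha<1/2$.*

*(b) The test $\phi_\alpha$ rejects whenever $T>c_{\alpha,G}$.*

*(c) Consider round robins with fixed $m\ge4$ and $\alpha<1/2$. Let $p_{1m}=1/2+h/(2\sqrt n)$ with $h>0$, and let $p_{ij}=1$ for all other $i<j$. As $n\to\infty$,*

$$\mathbb E_p\phi_\alpha\to\Phi(h-z_\alpha),\qquad \mathbb P_p(T>c_{\alpha,G})\to\Phi(h-\sqrt{c_\alpha}).$$

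The proof is in Appendix A.3.

**Remark 3. Inadmissibility.** In the setting of (c), the inclusion in (b) is strict for all large $n$. By (3.3), $\phi_\alpha$ then has strictly higher power than every level-$\alpha$ LRT at every alternative in $(0,1)^E$. So the LRT is inadmissible among level-$\alpha$ tests, even among monotone ones.

### 3.2 Type II error control

In this section, every edge has $n$ comparisons and $\alpha\in(0,1/2)$ is fixed. Following Toyoda (2026), let $\mathcal H_1(\Delta)$ be the set of parameters at $\ell_\infty$-distance at least $\Delta$ from $\mathcal H_0$. Define the worst-case power and the minimax power by

$$\beta(\phi,\Delta)=\inf_{p\in\mathcal H_1(\Delta)}\mathbb E_p\phi,\qquad \beta^*(\Delta)=\sup_\phi\beta(\phi,\Delta).$$

The supremum runs over all level-$\alpha$ tests, including randomized ones. For $\Delta_n\in(0,1/2)$, put

$$I_n=-\frac n2\log(1-4\Delta_n^2),\qquad \lambda_n=\sqrt n\,\operatorname{artanh}(2\Delta_n).$$

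**Condition 1.** The design is a round robin with $m_n\to\infty$ items, and

$$t_n:=\frac{I_n-2\log m_n}{\lambda_n}\to t\in[-\infty,\infty].$$

**Theorem 4.** *Under Condition 1, the following hold.*

*(a) $\beta^*(\Delta_n)\to\min\{1,\ \alpha/\bar\Phi(t)\}$, where $\alpha/0=\infty$.*

*(b) If $t>z_\alpha$, then $\beta(\phi_\alpha,\Delta_n)\to1$.*

*(c) The worst-case power of the LRT with critical values $c_n\to c>0$ tends to $1$ if $t>\sqrt c$, and to $0$ if $t<\sqrt c$.*

The proof is in Appendix A.4.

**Remark 4. Detection boundary.** If $\log m_n=o(n)$, then $t=\infty$ when $n\Delta_n^2/\log m_n$ tends to a limit above $1$, and $t=-\infty$ when it tends to a limit below $1$. Divergence of this ratio is therefore not necessary. If $\log m_n=o(n^{2/3})$, a Taylor expansion shows that Condition 1 holds for

$$\Delta_n=\sqrt{\frac{\log m_n}{n}}+\frac{t}{2\sqrt n},\qquad t\in\mathbb R.$$

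No level-$\alpha$ test is uniformly consistent when $t<z_\alpha$. When $z_\alpha<t<\sqrt{c_\alpha}$, the worst-case power tends to $1$ for the anchored test and to $0$ for the LRT.

Our last result covers arbitrary graphs. Let $M$ be the number of edges that lie on a cycle.

**Theorem 5.** *Consider any sequence of graphs with $M_n\to\infty$, and fix $\epsilon\in(0,1)$.*

*(a) If $2\sqrt n\Delta_n\ge(1+\epsilon)\big(\sqrt{2\log M_n}+\sqrt{2\log L_n}\big)$, then $\beta^*(\Delta_n)\to1$.*

*(b) If $\Delta_n\to0$ and $2\sqrt n\Delta_n\le(1-\epsilon)\sqrt{2\log\max(M_n/L_n,L_n)}$, then $\beta^*(\Delta_n)\to\alpha$.*

The proof is in Appendix A.5. Note that $L\le M$ and $\max(M/L,L)\ge\sqrt M$. So when $\log M=o(n)$, the minimax separation has order $\sqrt{\log M/n}$ on every graph. If also $\log L=o(\log M)$, it is $(1+o(1))\sqrt{\log M/(2n)}$.

## 4 Numerical Examples

The following values are direct calculations for round robins at $\alpha=0.05$, where $c_\alpha\approx4.23$.

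**Type I error.** For $n=4$, the variable $U_e$ takes the values $0$, $1.05$ and $5.55$ (rounded) with probabilities $11/16$, $4/16$ and $1/16$. By (3.3), the asymptotic critical value gives size $1-(15/16)^2\approx0.121$ for every $m$. Asymptotic calibration can thus more than double the nominal level.

**Power.** For $n=100$, a fair coin gives at least 59 wins with probability $0.0443$, and at least 60 wins with probability $0.0284$. Condition (A) asks for 59 wins on an arc that has a bypass. A level-$0.05$ LRT needs at least 61 wins on such an arc, because $1-(1-0.0284)^2>0.05$. In Theorem 4, the two thresholds are $z_\alpha\approx1.645$ and $\sqrt{c_\alpha}\approx2.057$.

## 5 Conclusion

We obtained the finite-sample size of the LRT for verifying WST on arbitrary designs. We also constructed a monotone test that dominates it and attains the second-order detection boundary in round robins.

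Three questions remain. First, the constants in Theorem 5 need not match when the graph has very long chordless cycles. Second, the exact calibration ranges over chordless cycles, which is easy for chordal graphs but can be expensive in general. Third, we have not shown that the anchored test is itself admissible.

## References

Berger, R. L. (1989). Uniformly more powerful tests for hypotheses concerning linear inequalities and normal means. *JASA* 84, 192–199.

Fisher, D. C., K. Fraughnaugh, L. Langley, and D. B. West (1997). The number of dependent arcs in an acyclic orientation. *J. Combin. Theory Ser. B* 71, 73–78.

Gail, M. and R. Simon (1985). Testing for qualitative interactions between treatment effects and patient subsets. *Biometrics* 41, 361–372.

Haddenhorst, B., V. Bengs, and E. Hüllermeier (2021). On testing transitivity in online preference learning. *Machine Learning* 110, 2063–2084.

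Ingster, Yu. I. and I. A. Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Iverson, G. and J.-C. Falmagne (1985). Statistical issues in measurement. *Math. Social Sci.* 10, 131–153.

Kim, D. (2026). Testing sign agreement. arXiv:2608.10294.

Miller, D. L., F. Molinari, and J. Stoye (2024). Testing sign congruence between two parameters. arXiv:2405.11759.

Perlman, M. D. and L. Wu (1999). The emperor's new tests. *Statist. Sci.* 14, 355–369.

Piantadosi, S. and M. H. Gail (1993). A comparison of the power of two tests for qualitative interactions. *Stat. Med.* 12, 1239–1248.

Silvapulle, M. J. (2001). Tests against qualitative interaction: exact critical values and robust tests. *Biometrika* 88, 157–165.

Singh, R. and O. Davidov (2026). Testing for lack of fit in paired comparison data. arXiv:2604.00426.

Suzumura, K. (1976). Remarks on the theory of collective choice. *Economica* 43, 381–390.

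Toyoda, M. (2026). A likelihood-ratio test for verifying weak stochastic transitivity. arXiv:2609.06608.

Tversky, A. (1969). Intransitivity of preferences. *Psychol. Rev.* 76, 31–48.

Zhao, Q., D. S. Small, and W. Su (2019). Multiple testing when many p-values are uniformly conservative, with application to testing qualitative interaction in educational interventions. *JASA* 114, 1291–1304.

Zubkov, A. M. and A. A. Serov (2013). A complete proof of universal inequalities for the distribution function of the binomial law. *Theory Probab. Appl.* 57, 539–544. arXiv:1207.3838.

# Supplementary Material

## A Proofs of Theorems

Call an arc *strong* if $p_{ij}\ge1/2+\Delta$. By Lemma 1, $p\in\mathcal H_1(\Delta)$ if and only if every cycle contains a strong arc. We often omit the index $n$. The likelihood ratio on one arc with $n$ comparisons is

$$\frac{d\mathbb P_{1/2+\Delta}}{d\mathbb P_{1/2}}=(1+2\Delta)^{(n+Y)/2}(1-2\Delta)^{(n-Y)/2}=e^{\lambda W-I}.\tag{A.1}$$

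### A.1 Proof of Theorem 1

Fix $p\in\mathcal H_0$, and direct each edge so that $p_e\ge1/2$. Apply Lemma 2 independently on every edge. This gives $Y\sqsubseteq Y^*$, where $Y$ has law $\mathbb P_p$ and the law of $Y^*$ is a mixture of laws $\mathbb P_q$. In each component of the mixture, $q_e\in\{1/2,1\}$, and $q_e=1/2$ whenever $p_e=1/2$.

Thus $p_{ij}\ge1/2$ implies $q_{ij}\ge1/2$, for either direction of an edge. Each such $q$ therefore lies in every box $B_C$ that contains $p$, and so $q\in\overline{\mathcal H_0}$. Monotonicity gives $\mathbb E\phi(Y)\le\mathbb E\phi(Y^*)$, which proves "$\le$". The reverse inequality holds because $p\mapsto\mathbb E_p\phi$ is continuous. ∎

### A.2 Proof of Theorem 2

*Upper bound.* If $p\in\mathcal H_0$, then $p\in B_C$ for some chordless $C$ by Lemma 1. Lemma 3 gives $\mathbb P_p(T>c)\le\mathbb P_p(T_C>c)\le s_C(c)$ for all $c\ge0$.

*Lower bound.* We adapt the padding construction of Toyoda (2026). Fix a chordless cycle $C$ and an arc $e\in C$. Order the items so that those of $C$ come first. Define $q$ as follows:

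- $q_e=1$;
- $q_f=1/2$ on the other arcs of $C$;
- on every edge outside $C$, the earlier item wins with probability $1$.

Then $q\in\mathcal H_0$. Since $C$ is chordless, any cycle $C'$ other than $C$ and $\bar C$ visits an item outside $C$. Its latest item lies outside $C$ and loses every comparison with its two neighbors on $C'$. Hence $Q_{C'}\ge2n_*\log2>c$ almost surely. Also $Q_{\bar C}\ge D_e=2n_e\log2>c$.

So $T>c$ if and only if $Q_C>c$, almost surely. Under $q$, the variable $Q_C$ is distributed as $\sum_{f\in C\setminus\{e\}}U_f$. Maximizing over $e$ and $C$ proves (3.1).

*Approximation.* Replace the summands $U_f$ by independent $\bar\chi_1^2$ variables, one at a time. By Lemma 4, each replacement changes the tail probability by at most $\sqrt{2/(\pi n_*)}$. Hence

$$\big|s_C(c)-\mathbb P(\bar\chi^2_{|C|-1}>c)\big|\le(|C|-1)\sqrt{2/(\pi n_*)}.\tag{A.2}$$

Since $\mathbb P(\bar\chi_k^2>c)$ is nondecreasing in $k$, maximizing over $C$ gives (3.2). ∎

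### A.3 Proof of Theorem 3

(a) Let $p\in\mathcal H_0$, and choose a chordless $C$ with $p\in B_C$. Condition on all comparisons outside $C$. They determine whether $C$ is anchored, and they are independent of the comparisons on $C$.

If $C$ is not anchored, rejection requires $T_C>c_{\alpha,C}$. This has conditional probability at most $\alpha$ by Lemma 3.

If $C$ is anchored, the outside data determine a nonempty set of arcs of $\bar C$ that have a strict bypass outside $C$. Let $f$ be the first of these in some fixed order. By (A), rejection requires $Y_f>b_f$. Since $p_f\le1/2$, this too has conditional probability at most $\alpha$. So $\phi_\alpha$ has level $\alpha$.

Now let $\alpha<1/2$, $\phi_\alpha(y)=1$ and $y\sqsubseteq y'$. A bypass under $y'$ is also a bypass under $y$. The bypassed arc $f$ then has $y'_f\ge y_f>b_f\ge0$, so (A) holds under $y'$. A strict bypass under $y$ remains strict under $y'$, and each $T_C$ can only increase. So (B) also holds under $y'$.

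(b) Suppose that $T>c:=c_{\alpha,G}$. Then (B) holds. Let $e=(i,j)$ have a bypass, and close it with $(j,i)$ to form a cycle $C'$. Margins along the bypass are nonnegative, so $D_{ij}=Q_{C'}\ge T>c$.

A shortest cycle $C$ through $e$ is chordless, and $\mathbb P(U_e>c)\le s_C(c)\le\alpha$. The event $\{D_{ij}>c\}$ has the form $\{Y_{ij}>b\}$ for an integer $b$, and $b\ge b_e$ by the minimality of $b_e$. Hence (A) holds.

(c) The central limit theorem gives $b_e/\sqrt n\to z_\alpha$, and (A.2) gives $c_{\alpha,G}\to c_\alpha$. Take $n$ so large that $b_e<n$ and $c_{\alpha,G}<2n\log2$.

Under $p$, a triangle that avoids the edge $\{1,m\}$ has $T_C=2n\log2$. A triangle $\{1,j,m\}$ has $T_C=D_{1m}$. Hence $T=D_{1m}$.

Each triangle $\{1,j,m\}$ is anchored. Indeed, a fourth item $k$ gives a strict bypass of $(1,m)$. It also gives one of $(1,j)$ if $k<j$, and one of $(j,m)$ if $k>j$. So (B) holds.

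The arc $(1,m)$ has a bypass, so (A) requires $Y_{1m}>b_e$. Conversely, if $Y_{1m}>b_e$, only arcs $(i,j)$ with $i<j$ can have a bypass, and (A) holds. Thus $\phi_\alpha=\mathbf 1\{Y_{1m}>b_e\}$ almost surely.

Finally, $W_{1m}$ converges in law to $N(h,1)$, and $D_{1m}=\max(W_{1m},0)^2+o_p(1)$. Both limits follow. ∎

### A.4 Proof of Theorem 4

Put $x=\operatorname{artanh}(2\Delta)$. Then $I=n\log\cosh x$ and $\lambda=\sqrt n\,x$. So, as a function of $\Delta$, $t_n$ increases continuously from $-\infty$ to $\sqrt n$. Worst-case powers are nondecreasing in $\Delta$, and $\beta^*\ge\alpha$. The cases $t=\pm\infty$ therefore follow by comparison with finite $t$. From now on, $t$ is finite.

Part (b) is Lemma 7 with $\gamma=\alpha$.

Define $p^*$ by $p^*_{i,i+1}=1$, and $p^*_{ij}=1/2+\Delta$ for $j\ge i+2$. The arcs of the second kind form a set $F$ of size $N=\binom{m-1}2\sim m^2/2$. Every cycle has an increasing arc, so $p^*\in\mathcal H_1(\Delta)$.

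*Upper bound in (a).* For $e=(i,j)\in F$, let $p^e$ agree with $p^*$ except that $p^e_{ij}=1/2$. The cycle $i\to i+1\to\dots\to j\to i$ shows that $p^e\in\mathcal H_0$. By (A.1),

$$\frac{d\mathbb P_{p^e}}{d\mathbb P_{p^*}}=m^2e^{-\lambda(W_e-t_n)}.$$

Fix $s>t$, and apply Lemma 5 with $K=m^2e^{-\lambda(s-t_n)}$. Then $\omega=\mathbb P_{1/2}(W\ge s)\to\bar\Phi(s)$. Also $K/N\to0$, since $\lambda\to\infty$ by Lemma 6. Every level-$\alpha$ test satisfies

$$\alpha\ge\omega\,\mathbb E_{p^*}\phi-\sqrt{K/N}.$$

Letting $n\to\infty$ and then $s\downarrow t$ gives $\limsup\beta^*\le\alpha/\bar\Phi(t)$.

*Lower bound in (a).* If $t>z_\alpha$, use (b). Otherwise take $\gamma\in(\bar\Phi(t),1)$, so that $\gamma>\alpha$ and $z_\gamma<t$. The randomized test $(\alpha/\gamma)\phi_\gamma$ has level $\alpha$ by Theorem 3(a). Its worst-case power tends to $\alpha/\gamma$ by Lemma 7. Now let $\gamma\downarrow\bar\Phi(t)$.

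*Part (c).* The statistic $D$ is a nondecreasing function of $W$, and $D-\max(W,0)^2\to0$ uniformly for bounded $W$. So, for fixed $s<\sqrt c<s'$ and large $n$,

$$\{W\le s\}\subset\{D\le c_n\}\subset\{W\le s'\}.$$

Let $\rho$ be as in Lemma 6.

If $t>\sqrt c$, choose $s'<t$. The LRT rejects when every strong arc has $D>c_n$, because every cycle contains a strong arc. Its Type II error is thus at most $m^2\rho(s')\to0$, uniformly over $\mathcal H_1(\Delta)$.

If $t<\sqrt c$, choose $s>t$. Under $p^*$, the cycles $i\to i+1\to\dots\to j\to i$ show that $T\le\min_{e\in F}D_e$. The power at $p^*$ is thus at most $(1-\rho(s))^N\to0$. ∎

### A.5 Proof of Theorem 5

Put $\mu=2\sqrt n\Delta$.

(a) Let $u=\sqrt{2\log(L/\alpha)}$, and reject if every cycle contains an arc with $W>u$. Under the null hypothesis, some cycle of length at most $L$ has $p_e\le1/2$ on all its arcs. By Hoeffding's inequality, the level is at most $Le^{-u^2/2}=\alpha$.

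Under $\mathcal H_1(\Delta)$, the test rejects if every strong arc lying on a cycle has $W>u$. For large $n$, we have $\mu-u\ge(1+\epsilon/2)\sqrt{2\log M}$. The Type II error is then at most $Me^{-(\mu-u)^2/2}\to0$.

(b) Let $\nu$ be the dimension of the cycle space of $G$ over $\mathbb F_2$. A cycle with a chord is the sum of two shorter cycles, so this space has a basis of chordless cycles. Such a basis covers every edge that lies on a cycle. Hence $\nu\ge M/L$.

Put $N=\max(\nu,L-1)$. Then $N\to\infty$, and $\mu^2/2\le(1-\epsilon)\log N$ for large $n$. We use one of two constructions.

*Case $N=\nu$.* Take a depth-first search forest. Every edge joins an ancestor to a descendant, and we direct it that way, as in Fisher et al. (1997). Let $p^*$ equal $1$ on forest arcs and $1/2+\Delta$ on the $\nu$ other arcs. Every cycle has an arc that increases depth, so $p^*\in\mathcal H_1(\Delta)$. Lowering any one non-forest arc to $1/2$ gives a point of $\mathcal H_0$. Apply Lemma 5 to $\phi$, with base point $p^*$ and these $N$ modifications.

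*Case $N=L-1$.* Take the point $q\in\mathcal H_0$ of Appendix A.2, with $|C|=L$. Lower any one of its $L-1$ tied arcs to $1/2-\Delta$. Then both $C$ and $\bar C$ contain a strong arc. So does every other cycle, namely the arc entering its latest item. Each modification therefore lies in $\mathcal H_1(\Delta)$. Apply Lemma 5 to $1-\phi$, with base point $q$.

By (A.1), the log-likelihood ratio under a modification has mean $I$ in the first case and $\lambda\mu-I$ in the second. Its variance is at most $\lambda^2$. Since $\Delta\to0$, we have $\lambda\sim\mu$ and $I\sim\mu^2/2$. So the mean is at most $(1-\epsilon+o(1))\log N$, and the variance is $O(\log N)$.

Take $K=N^{1-\epsilon/2}$. Chebyshev's inequality gives $\omega\to1$, and $K/N\to0$. The two cases yield, respectively,

$$\beta^*\le\frac{\alpha+\sqrt{K/N}}{\omega}\qquad\text{and}\qquad\beta^*\le1-\omega(1-\alpha)+\sqrt{K/N}.$$

Both bounds tend to $\alpha$, and $\beta^*\ge\alpha$. ∎

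## B Lemmas and their Proofs

Call a cycle $C$ *violating* if $p\in B_C$ and $p_{ij}>1/2$ on some arc of $C$. The first equivalence below is a finite form of the extension theorem of Suzumura (1976).

**Lemma 1.** *The following are equivalent: $p\in\mathcal H_0$; some cycle is violating; some chordless cycle is violating. Consequently, $\overline{\mathcal H_0}=\bigcup_CB_C$, with the union taken over all cycles or over the chordless ones. Moreover, $p\in\mathcal H_1(\Delta)$ if and only if every cycle contains a strong arc.*

*Proof.* A violating cycle rules out a transitive extension.

Conversely, suppose there is none, and form the digraph of arcs with $p_{ij}\ge1/2$. Tied items lie in the same strongly connected component. An arc with $p_{ij}>1/2$ joins different components, since a return path would close a violating cycle. Order the components so that all arcs between them point forward. Give unobserved pairs probability $1/2$ within a component, and probability $1$ from an earlier component to a later one. This extension satisfies WST.

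Next, suppose that a violating cycle has a chord. The chord splits it into two paths, and each path closes with the chord to form a shorter cycle. If the chord is not tied, the cycle that traverses it in its winning direction is violating. If it is tied, a cycle whose path contains a strict arc is violating. So a shortest violating cycle is chordless.

The points at which $C$ is violating are dense in $B_C$, which gives the closure. Finally, the $\ell_\infty$-distance from $p$ to $B_{\bar C}$ is $\max_{(i,j)\in C}\max(p_{ij}-1/2,0)$. ∎

The next proof starts from a standard consequence of monotone likelihood ratios, which Zhao et al. (2019) use for conditional testing.

**Lemma 2.** *Let $Y$ be the margin of $n$ comparisons with winning probability $p\ge1/2$. There are $\eta\in[0,1]$ and a coupling with $Y\sqsubseteq Y^*$, where $Y^*$ has law $\eta\mathbb P_{1/2}+(1-\eta)\mathbb P_1$. If $p=1/2$, then $\eta=1$.*

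*Proof.* Let $F_p$ be the distribution function of $Y$. The ratio $F_p(y)/F_{1/2}(y)$ is the $\mathbb P_{1/2}$-mean of a nondecreasing likelihood ratio, conditional on $Y\le y$. It is therefore nondecreasing on $[-n,n]$, and it equals $1$ at $n$.

Put $\eta=F_p(-1)/F_{1/2}(-1)\in[0,1]$. The mixture has distribution function $F^*(y)=\eta F_{1/2}(y)$ for $y<n$. Hence

$$F_p(y)\le F^*(y)\quad(y\le-1),\qquad F_p(y)\ge F^*(y)\quad(-1\le y<n).$$

Generate $Y$ and $Y^*$ by applying their quantile functions to one uniform variable $V$. If $Y<0$, then $V\le F_p(Y)\le F^*(Y)$, so $Y^*\le Y$. If $Y>0$, then $V>F_p(Y-1)\ge F^*(Y-1)$, so $Y^*\ge Y$. If $Y=0$, there is nothing to check. ∎

**Lemma 3.** *If $C$ is chordless and $p\in B_C$, then $\mathbb P_p(T_C>c)\le s_C(c)$ for every $c\ge0$.*

*Proof.* Apply Theorem 1 to the graph consisting of $C$ alone. Since $T_C=T_{\bar C}$, it suffices to treat $p_f\in\{1/2,1\}$ on all arcs of $C$.

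If some arc $e$ has $p_e=1$, then $Q_C$ is a sum of independent terms distributed as $U_f$, over a subset of $C\setminus\{e\}$. The bound follows from $T_C\le Q_C$.

Otherwise all arcs are tied. Fix $e\in C$ and condition on $Y_e$. If $Y_e\ge0$, the edge $e$ contributes nothing to $Q_C$. If $Y_e<0$, it contributes nothing to $Q_{\bar C}$. In either case, $T_C$ is at most a variable whose conditional law is that of $\sum_{f\in C\setminus\{e\}}U_f$. ∎

**Lemma 4.** $\sup_x|\mathbb P(U_e\le x)-\mathbb P(\bar\chi_1^2\le x)|\le\sqrt{2/(\pi n_e)}$.

*Proof.* Write $n=n_e$. Let $S\sim\mathrm{Bin}(n,1/2)$ and $r_k=\operatorname{sgn}(k-n/2)\sqrt{2n\,\mathrm{KL}(k/n\,\|\,1/2)}$. The theorem of Zubkov and Serov (2013) gives

$$\mathbb P(S\le k-1)\le\Phi(r_k)\le\mathbb P(S\le k)\qquad(1\le k\le n-1).$$

These bounds also hold for $k=0$ and $k=n$, because $\bar\Phi(\sqrt{2n\log2})\le2^{-n}$.

For $r_k\le x<r_{k+1}$, we have $\mathbb P(r_S\le x)=\mathbb P(S\le k)$, while $\Phi(x)$ lies between $\mathbb P(S\le k-1)$ and $\mathbb P(S\le k+1)$. For $x<r_0$ or $x\ge r_n$, the two distribution functions differ by at most $2^{-n}$. So they differ everywhere by at most

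$$\max_k\mathbb P(S=k)\le\sqrt{2/(\pi n)}.$$

Since $U_e$ is distributed as $\max(r_S,0)^2$, the claim follows. ∎

The next lemma is the usual truncated second-moment argument for detecting one anomalous coordinate; see Ingster and Suslina (2003).

**Lemma 5.** *Suppose that $\ell_e=d\mathbb P_e/d\mathbb P$, $e=1,\dots,N$, are i.i.d. under $\mathbb P$. Let $K>0$ and $\omega=\mathbb P_e(\ell_e\le K)$. Then every $\psi$ with values in $[0,1]$ satisfies*

$$\frac1N\sum_e\mathbb E_e\psi\ge\omega\,\mathbb E\psi-\sqrt{K/N}.$$

*Proof.* Under $\mathbb P$, the variable $\Lambda=N^{-1}\sum_e\ell_e\mathbf 1\{\ell_e\le K\}$ has mean $\omega$ and variance at most $K/N$. The left side is at least $\mathbb E[\psi\Lambda]\ge\omega\,\mathbb E\psi-\mathbb E|\Lambda-\omega|$. ∎

**Lemma 6.** *Assume Condition 1 with $t$ finite, and put $\rho(w)=\mathbb P_{1/2+\Delta}(W\le w)$. Then $\lambda\to\infty$. For fixed $w$, we have $\rho(w)\le m^{-2+o(1)}$. Moreover, $m^2\rho(w)$ tends to $0$ if $w<t$ and to $\infty$ if $w>t$.*

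*Proof.* For $x\ge0$, we have $\frac13x\min(x,1)\le\log\cosh x\le x^2/2$. The upper bound gives $2\log m=I-t_n\lambda\le\lambda^2/2+|t_n|\lambda$, so $\lambda\to\infty$. The lower bound gives

$$\frac{2\log m}{\lambda}=\frac I\lambda-t_n\ge\frac{\min(\lambda,\sqrt n)}3-t_n\to\infty,$$

so $\lambda=o(\log m)$.

By (A.1), the likelihood ratio equals $m^{-2}e^{\lambda(W-t_n)}$. Hence, for any $w'<w$,

$$e^{\lambda(w'-t_n)}\,\mathbb P_{1/2}(w'<W\le w)\le m^2\rho(w)\le e^{\lambda(w-t_n)}.$$

The upper bound proves the first two claims about $\rho$. For the last claim, take $w'\in(t,w)$ and use the central limit theorem. ∎

**Lemma 7.** *Assume Condition 1 with $t$ finite. If $\gamma\in(0,1)$ and $z_\gamma<t$, then $\beta(\phi_\gamma,\Delta_n)\to1$.*

*Proof.* Let $b$, $\kappa$ and $c_n$ be the thresholds of $\phi_\gamma$, where $c_n=c_{\gamma,C}$ for a triangle $C$. Then $b/\sqrt n\to z_\gamma$, and $c_n$ is bounded by (A.2). Choose a constant $w>0$ with $w\ge\kappa/\sqrt n$ and $w^2\ge c_n$ for all $n$.

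Call a strong arc *faint* if $W\le w$. A strong arc that is not faint has $Y>\kappa$. By Pinsker's inequality, it also has $D\ge W^2>c_n$.

Fix $p\in\mathcal H_1(\Delta)$. Since $p$ satisfies WST, we may label the items so that $p_{ij}\ge1/2$ for $i<j$. Then $(i,j)$ is strong whenever $j\ge i+2$, because the other two arcs of the cycle $i\to j\to i+1\to i$ are not strong. Consider the following events:

- $\mathcal E_1$: every strong arc has $Y>b$.
- $\mathcal E_2$: no faint arc joins items with $|i-j|\le12$, and no two faint arcs share an item.

Fix $s\in(z_\gamma,t)$. By stochastic monotonicity, independence and Lemma 6, for large $n$,

$$\mathbb P_p(\mathcal E_1^c\cup\mathcal E_2^c)\le m^2\rho(s)+12m\rho(w)+m^3\rho(w)^2\to0,$$

uniformly in $p$. It remains to show that $\phi_\gamma$ rejects on $\mathcal E_1\cap\mathcal E_2$.

*Condition (A).* Let $(i,j)$ have a bypass. The arc $(i,j)$ followed by the reversed bypass is a cycle, so it contains a strong arc. Each arc of the reversed bypass has $Y\le-\kappa\le b$, so on $\mathcal E_1$ none of them is strong. Hence $(i,j)$ is strong, and $Y_{ij}>b$.

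*Condition (B).* The chordless cycles are the triangles. Take $i<j<k$, and let $C$ be $i\to j\to k\to i$.

If $k-i\le12$, both $C$ and $\bar C$ contain a strong arc that is not faint. Hence $T_C>c_n$.

If $k-i\ge13$, then $j-i\ge7$ or $k-j\ge7$.

- Suppose $j-i\ge7$. For each $l\in\{i+2,\dots,i+5\}$, the arcs $(i,l)$, $(l,j)$ and $(l,k)$ are strong. Each of $i,j,k$ meets at most one faint arc, so for one of the four values of $l$ none of these three arcs is faint. This $l$ gives strict bypasses of $(i,j)\in C$ and $(i,k)\in\bar C$ that use no edge of $C$.
- Suppose $k-j\ge7$. Apply the same argument to $l\in\{j+2,\dots,j+5\}$ and the arcs $(j,l)$, $(i,l)$ and $(l,k)$. It gives strict bypasses of $(j,k)\in C$ and $(i,k)\in\bar C$.

In both cases $C$ is anchored, so (B) holds. ∎
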